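\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wD}{\widehat{D}}
\newcommand{\oM}{\overline{M}}

\title{What Do PAC-Learners Learn About the Marginal Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the marginal distribution is promised to lie in a known family $\PP$, PAC learning is no longer equivalent to density estimation or to uniform convergence. Hopkins, Kane, Lovett, and Mahajan showed that it instead lies strictly between two relaxations of density estimation. We replace their sandwich by equivalences that hold for every family $\PP$ and every class $H$:
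\begin{enumerate}
\item $H$ is learnable over $\PP$ if and only if one can \emph{beat Monte Carlo}: an unlabeled sample can be thinned to an unbiased $k$-point estimate of the marginal with mean squared error $o(1/k)$ on each event in $H\Delta H$. For equally weighted points and any class of events, the best constant in front of $1/k$ is exactly the limiting minimax squared loss of learning those events.
\item Learnability is also equivalent to a split-sample form of uniform convergence, and to finiteness of a \emph{coupled} metric entropy. The latter refers to no algorithm, bounds the sample complexity from both sides, and gives a correct form of the refuted conjecture of Benedek and Itai.
\end{enumerate}
We also prove that no condition depending only on $\PP$ and the distances between hypotheses characterizes learning, so the sandwich cannot be closed within its original framework.
\end{abstract}

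\section{Introduction}

In distribution-free PAC learning \citep{valiant,vc}, three questions about a class $H$ of binary classifiers have the same answer. Can $H$ be learned? Do empirical errors converge uniformly on $H$? Can the marginal distribution $D$ be estimated on the events $h\Delta h'$, whose masses are the distances $d_D(h,h')$? This coincidence, the Fundamental Theorem of PAC Learning \citep{vc,blumer}, ties a supervised problem to an unsupervised one.

Much less is known in the \emph{distribution-family model}, where $D$ must come from a given family $\PP$. \citet{bi} characterized learning under a single distribution by finite metric entropy, and conjectured that uniformly bounded metric entropy (UBME) does the same for a family. \citet{dudley} refuted the conjecture, and \citet{lb} ruled out any scale-insensitive dimension. The closest known link to estimation is the Sandwich Theorem of \citet{hklm}. They ask for accurate distances on a random set $G\subseteq H$ that contains each fixed hypothesis with high probability. The estimator is \emph{intermediate} if it must name $G$, and \emph{weak} if it need not. Under UBME they prove
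\[
\text{Intermediate Density Estimation}\ \Longrightarrow\ \text{PAC Learning}\ \Longrightarrow\ \text{Weak Density Estimation},
\]
and show that neither arrow reverses. This leaves the following question.
\begin{center}
\emph{Is some way of estimating the marginal possible \textbf{exactly} when learning is?}
\end{center}

One might look for the answer by adjusting how much the estimator knows about $G$. Our first result shows that this cannot succeed.

\begin{proposition}[Distances Do Not Determine Learnability (Informal Theorem~\ref{thm:twins})]
There are two classes over the same family $\PP$ that have identical distances under every $D\in\PP$, exactly one of which is learnable.
\end{proposition}

A characterization must therefore involve the way hypotheses act on sample points. We obtain one by requiring the estimate of $D$ to be made of such points, and asking how few suffice.

\begin{definition}[Sparse Density Estimation (Informal Definition~\ref{def:sde})]
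$(\PP,X,H)$ has a sparse density estimator (SDE) if for every $\eps>0$ there are an integer $k$ and an algorithm that turns a bounded number of unlabeled samples from any $D\in\PP$ into a distribution $\wD$ such that:
\begin{enumerate}
\item $\wD$ is supported on at most $k$ of the sample points,
\item $\wD$ is unbiased, that is, $\E\wD=D$,
\item $\wD$ estimates each fixed distance $d_D(h,h')$ with mean squared error at most $\eps/k$.
\end{enumerate}
\end{definition}

Keeping the first $k$ points achieves $\eps=1/4$ for every class. An SDE thus improves on Monte Carlo by an arbitrarily large constant factor. It sees no labels, outputs no classifier, and promises nothing simultaneously over $H$. Nevertheless, we show that every SDE can be turned into a learner, and every learner into an SDE. The two reductions preserve even the leading constant.

\begin{proposition}[The Monte Carlo Constant (Informal Theorem~\ref{thm:constant})]
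For any class of events, the minimax mean squared error of an unbiased, equally weighted $k$-point subsample is $(v+o(1))/k$, where $v$ is the limiting minimax squared loss of learning the class.
\end{proposition}

Uniform convergence and metric entropy can be repaired as well. In \emph{split convergence}, an algorithm sees an unlabeled sample and names a set $G$, which must contain each fixed hypothesis with high probability. The sample is then halved at random, and the halves must nearly agree on all distances in $G$. In a \emph{coupled packing}, hypotheses $h_1,\dots,h_M$ must be far apart on a common sample, but each $h_j$ may explain that sample by its own marginal $D_j$. Ordinary packings, which define UBME, are the case where all the $D_j$ coincide. Our main theorem is that each of these notions is exact.

\begin{theorem}[The Fundamental Theorem for Distribution Families]\label{thm:main}
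For every $(\PP,X,H)$, the following are equivalent:
\begin{enumerate}
\item the class is PAC-learnable;
\item it has a sparse density estimator;
\item it satisfies split convergence;
\item it has bounded coupled metric entropy.
\end{enumerate}
\end{theorem}

Unlike the Sandwich Theorem, this does not assume UBME. It follows from Theorem~\ref{thm:sde}, Proposition~\ref{prop:split}, and Theorem~\ref{thm:entropy}, all of which are quantitative. In particular, the number of samples needed for expected error $\eps$ lies between roughly $\log M(4\eps)$ and $\eps^{-1}\log M(\eps/2)$, where $M$ is the coupled packing number. The bounds of \citet{bi} for a single distribution have the same form.

Finally, \citet{hklm} conjectured that weak density estimation is not equivalent to weak uniform estimation, which every class satisfies. We confirm this by showing that, in the distribution-free setting, weak density estimation already forces finite VC dimension (Proposition~\ref{prop:wde}). Which classes have weak estimators over a general family without UBME remains open.

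\section{Background and Related Work}

\subsection{PAC Learning and Distance Estimation}

Throughout, $X$ is a measurable space, $H$ is a nonempty set of measurable functions $X\to\{0,1\}$, and $\PP$ is a nonempty set of distributions on $X$. Algorithms may be randomized. Learners may be improper, are defined on all labeled samples, and are jointly measurable in the sample, the coins, and the test point.

We write $Df=\E_{x\sim D}f(x)$, $\|f\|_D^2=D(f^2)$, and $d_D(h,h')=D(h\oplus h')$. For $T\in X^n$, $h(T)\in\{0,1\}^n$ is the string of labels. Normalized Hamming distance is denoted $\dist$, and $d_T(h,h')=\dist(h(T),h'(T))$.

\begin{definition}[PAC Learning]
$(\PP,X,H)$ is PAC-learnable if for all $\eps,\delta>0$ some learner on $n_{\mathrm{PAC}}(\eps,\delta)<\infty$ samples has the following guarantee. For all $D\in\PP$ and $h\in H$, given i.i.d.\ points from $D$ labeled by $h$, it outputs a classifier $f$ with $d_D(f,h)\le\eps$ with probability at least $1-\delta$.
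\end{definition}

Let $n(\eps)$ be the least sample size at which some learner guarantees $\E\, d_D(f,h)\le\eps$ for all $D\in\PP$ and $h\in H$. We have $n(\eps+\delta)\le n_{\mathrm{PAC}}(\eps,\delta)\le n(\eps\delta)$, so a class is learnable exactly when $n(\eps)<\infty$ for all $\eps>0$. We also use learners with outputs $f:X\to[0,1]$, whose \emph{risk} is $\E\|f-h\|_D^2$. Rounding such an output at $1/2$ gives expected error at most four times the risk.

The class has UBME if for every $\eps>0$ the $\eps$-covering numbers of $(H,d_D)$ are bounded over $D\in\PP$. The two ends of the sandwich are defined as follows.

\begin{definition}[Weak and Intermediate Estimation; \citealp{hklm}]
An $(\eps,\delta)$-weak density estimator (WDE) maps $T\sim D^n$ to a function $\tilde d_T:H\times H\to\R$. For each $D\in\PP$ there must be sets $G_{T,D}\subseteq H$ such that:
\begin{enumerate}
\item with probability at least $1-\delta$, $|\tilde d_T-d_D|\le\eps$ on all of $G_{T,D}\times G_{T,D}$;
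\item each $h\in H$ belongs to $G_{T,D}$ with probability at least $1-\delta$.
\end{enumerate}
It is an intermediate density estimator (IDE) if $G_{T,D}$ does not depend on $D$. A class has a WDE or IDE if it has one for all $\eps,\delta>0$.
\end{definition}

\subsection{Sparse Estimation, Split Convergence, and Coupled Entropy}

\begin{definition}[Samplers]
A $k$-sampler on $N\ge\max(k,2)$ points is an algorithm mapping $(x_1,\dots,x_N)$ to nonnegative weights $w_1,\dots,w_N$ that sum to $1$, at most $k$ of them nonzero. Its output is $\wD=\sum_iw_i\delta_{x_i}$. It is \emph{flat} if every nonzero weight is $1/k$. It is \emph{unbiased} for $D$ if, on input drawn from $D^N$, $\E\wD(A)=D(A)$ for all measurable $A$. We write
\[
\MSE(D,f)=\E(\wD f-Df)^2.
\]
\end{definition}

\begin{definition}[Sparse Density Estimation]\label{def:sde}
An $\eps$-SDE for $(\PP,X,H)$ is a $k$-sampler, for some $k$, that is unbiased for every $D\in\PP$ and satisfies
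\[
\forall D\in\PP,\ \forall h,h'\in H:\qquad \E\big(d_{\wD}(h,h')-d_D(h,h')\big)^2\le\eps/k.
\]
The class has an SDE if it has an $\eps$-SDE for every $\eps>0$.
\end{definition}

In the next definition we identify a classifier with its labels on the sample.

\begin{definition}[Split Convergence]
$(\PP,X,H)$ satisfies split convergence if for all $\eps,\delta>0$ there are $n=n_{\mathrm{SC}}(\eps,\delta)$ and an algorithm mapping $T\in X^{2n}$ to a set $G_T\subseteq\{0,1\}^{2n}$ with the following guarantee. For $D\in\PP$, draw $T\sim D^{2n}$ and compute $G_T$. Then split the positions of $T$ uniformly at random into halves $T_1,T_2$.
\begin{enumerate}
\item With probability at least $1-\delta$, $|d_{T_1}(g,g')-d_{T_2}(g,g')|\le\eps$ for all $g,g'\in G_T$.
\item For each $h\in H$, $h(T)\in G_T$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

\begin{definition}[Coupled Packings]\label{def:packing}
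A coupled $\eps$-packing of size $M$ on $n$ points consists of jointly distributed triples $(D_j,h_j,T_j)\in\PP\times H\times X^n$, $j\in[M]$, with each pair $(D_j,h_j)$ taking finitely many values, such that:
\begin{enumerate}
\item for every $j$, the conditional law of $T_j$ given $(D_j,h_j)$ is $D_j^n$;
\item for every $j\ge2$, $\E\min_{i<j}\dist(h_i(T_i),h_j(T_j))>\eps$;
\item $T_1=\dots=T_M$.
\end{enumerate}
Let $M(\eps)$ be the supremum of the sizes of such packings, over all $n$.
\end{definition}

Fixed hypotheses at pairwise $d_D$-distance greater than $\eps$ form a coupled packing on a long enough sample from $D$. Hence finiteness of $M(\eps)$ for all $\eps$ implies UBME.

The number $M(\eps)$ characterizes learning whenever $\PP$ is \emph{dominated}, meaning that its members have densities with respect to one $\sigma$-finite measure. This includes every family on a countable domain. To cover the remaining families, we ask only that the samples agree to any prescribed finite precision.

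\begin{definition}[Coupled Metric Entropy]
Let $\mathcal A$ be a finite measurable partition of $X^n$. A packing \emph{modulo $\mathcal A$} is as in Definition~\ref{def:packing}, except that in item 3 the $T_j$ need only lie in a common cell of $\mathcal A$. Let $\oM(\eps)$ be the supremum of those $M$ for which, for some $n$, an $\eps$-packing of size $M$ exists modulo every such $\mathcal A$. The class has \emph{bounded coupled metric entropy} if $\oM(\eps)<\infty$ for all $\eps>0$.
\end{definition}

Clearly $M(\eps)\le\oM(\eps)$.

\subsection{Further Related Work}

\noindent\textbf{Distribution Family Model.} Characterizations are known for special families, such as totally bounded ones \citep{kv} and the family of non-atomic measures \citep{pestov}. More recently, \citet{hms} characterized uniform estimation for families close to product measures, and \citet{dp} studied learning guarantees that can be certified from unlabeled data. For general families, \citet{realizable} showed that running a learner on all labelings of a sample yields a short list that probably contains an approximation to any fixed target. Each of our reductions \emph{from} learning starts with this idea. The impossibility results of \citet{lb} concern single-number dimensions and countable conjunctions of finitely witnessed obstructions. Our obstruction has the form ``at some scale there are packings of every size,'' which is neither.

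\medskip
\noindent\textbf{Discrepancy and Experimental Design.} Classes of finite VC dimension have discrepancy $o(\sqrt n)$ and hence small approximations \citep{mww}, so the connection between learning and beating Monte Carlo is classical in the distribution-free case. Our sampler uses repeated halving, as in \citet{dm} and \citet{bj}, with the Gram--Schmidt walk \citep{bdgl} in the form analyzed by \citet{hssz}. That direction applies their methods to the list above. In survey sampling and experimental design it is known that no design removes the variance left unexplained by the covariates \citep{gj,kallus}; see \citet{cyt} for finite-sample limits. Our labels are noiseless, so there is no unexplained variance in that sense. To our knowledge, the reduction from an arbitrary sampler to a learner is new. Its last step is a standard random-feature approximation \citep{rr}.

\medskip
\noindent\textbf{Sample-Dependent and Bayesian Bounds.} Split convergence is close in spirit to the luckiness framework \citep{luck,hw}, and is the most elementary of our equivalences. The analysis of coupled packings combines posterior sampling \citep{hks}, the minimax theorem for dominated experiments \citep{lecam}, and weighted majority \citep{lw}.

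\section{Results and Proof Overview}

This section states our results and explains the main ideas. Complete proofs are in Sections~\ref{sec:p1}--\ref{sec:p3}.

\subsection{PAC Learning vs.\ Sparse Density Estimation}\label{sec:r1}

We begin with the easier direction. A short list of candidate predictors lets a sampler cancel the part of the variance that the best candidate explains, without knowing which candidate that is.

\begin{proposition}\label{prop:thin}
Suppose an algorithm maps $n$ unlabeled points to functions $f_1,\dots,f_L:X\to[0,1]$. For every $k\ge L$ there is a flat $k$-sampler on at most $n+2k^2$ points, unbiased for every distribution, such that for all $D$ and all measurable $h:X\to\{0,1\}$,
\[
k\cdot\MSE(D,h)\le\E\min_\ell\|h-f_\ell\|_D^2+4\sqrt{L/k}.
\]
\end{proposition}

Our main technical result is a converse. It uses the sampler as a black box and holds separately for each distribution and target.

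\begin{theorem}\label{thm:reverse}
For every $k$-sampler on $N$ points and every $\eta\in(0,1)$, there is a learner on $\mathrm{poly}(N,1/\eta)$ samples with the following guarantee. If the sampler is unbiased for $D$, then for every measurable $h:X\to\{0,1\}$ the learner's risk is at most
\[
\sqrt{k\cdot\MSE(D,h)}+\eta.
\]
If the sampler is also flat, the risk is at most $k\cdot\MSE(D,h)+\eta$.
\end{theorem}

To see the idea, take a flat sampler and let $u=h-Dh$. Expanding the square gives $k\cdot\MSE(D,h)=\langle u,(I+Q)u\rangle$. The operator $Q$ records which pairs of points tend to be selected together, and $B=I+Q$ is positive semidefinite. The key identity is
\[
u+Q(I+B^{1/2})^{-1}u=B^{1/2}u.
\]
The right side has squared norm exactly $k\cdot\MSE(D,h)$. So $u$ lies within that squared distance of $-Qg$, for a function $g$ of bounded norm. Although $Q$ depends on the unknown $D$, every $Qg$ is an average of features that we can generate by running the sampler on unlabeled data. Linear regression on polynomially many such features then learns $h$.

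The two reductions give the first equivalence in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sde}
Let $\eps\in(0,1)$. If $n=n(\eps/4)$ is finite, then $(\PP,X,H)$ has a flat $\eps$-SDE with $k=\lceil64\cdot4^n/\eps^2\rceil$ on at most $n+2k^2$ points. Conversely, an $\eps$-SDE on $N$ points implies $n(8\sqrt\eps)\le\mathrm{poly}(N,1/\eps)$.
\end{theorem}

The exponential dependence on $n$ is unavoidable, as parities show (Section~\ref{sec:conseq}). The reductions also determine how far Monte Carlo can be improved on a class that is \emph{not} learnable.

\begin{theorem}\label{thm:constant}
Let $F$ be any nonempty class of measurable binary functions, for instance $H$ or $H\Delta H$. Let $v_n$ be the minimax risk over $\PP\times F$ of $[0,1]$-valued learners on $n$ samples, and let $v=\inf_nv_n$. Let
\[
\rho_k=\inf\ \sup_{D\in\PP,\,f\in F}k\cdot\MSE(D,f),
\]
where the infimum is over flat $k$-samplers, on any number of points, that are unbiased on $\PP$. Then $v\le\rho_k\le v_n+4\sqrt{2^n/k}$ whenever $k\ge2^n$. In particular, $\lim_{k\to\infty}\rho_k=v$.
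\end{theorem}

\subsection{PAC Learning vs.\ Split Convergence and Coupled Entropy}\label{sec:r2}

The other two characterizations track sample complexity with no exponential loss.

\begin{proposition}\label{prop:split}
For all $\eps,\delta\in(0,1)$,
\[
n(\eps+2\delta)\le2n_{\mathrm{SC}}(\eps,\delta)\le O\!\left(\frac{n_{\mathrm{PAC}}(\eps/16,\delta/2)+\log(2/\delta)}{\eps^2}\right).
\]
\end{proposition}

Here $G_T$ consists of the labelings that are close on $T$ to the learner's list. This can be checked from $T$, whereas closeness under $D$ cannot in general be certified for all hypotheses at once.

\begin{theorem}\label{thm:entropy}
For every $(\PP,X,H)$ and $\eps\in(0,1]$,
\[
n(\eps/4)\ge\log_2\frac{\eps\,\oM(\eps)}{2}
\qquad\text{and}\qquad
n(2\eps)\le\left\lceil\frac{4\ln\oM(\eps)}{\eps}\right\rceil.
\]
If $\PP$ is dominated, both bounds also hold with $M(\eps)$ in place of $\oM(\eps)$.
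\end{theorem}

For the lower bound, a learner's list depends only on the unlabeled sample, so one list must serve all members of a coupled packing. For the upper bound, fix a prior on $\PP\times H$ and draw independent pairs from its posterior given an unlabeled sample. Many such draws cannot form a coupled packing, so the first few nearly cover the next. Minimax duality makes this cover independent of the prior.

\subsection{The Limits of Distance Estimation}\label{sec:r3}

Call $H$ and $H'$ \emph{isometric over $\PP$} if a single bijection between them preserves $d_D$ for every $D\in\PP$. Isometric classes agree on UBME, on WDE, on IDE, and on density estimation with outputs in $\PP$.

\begin{theorem}\label{thm:twins}
There are a countable domain $X$, a family $\PP$, and classes $H,H'$ isometric over $\PP$, such that $(\PP,X,H)$ is PAC-learnable and $(\PP,X,H')$ is not.
\end{theorem}

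We take two independent copies of a hard instance in the style of \citet{dudley} and \citet{hklm}, and attach to each point a hint that helps with only one copy. This single example gives both strictness claims of the Sandwich Theorem. The unlearnable class $H'$ inherits UBME and a WDE from $H$. The learnable class $H$ has no IDE, since otherwise $H'$ would inherit it and be learnable.

Lastly, UBME implies WDE \citep{hklm}, but without UBME weak estimation is a real restriction.

\begin{proposition}\label{prop:wde}
If $H$ shatters $2m$ points and $\PP$ contains all distributions on them, then every $(1/10,1/20)$-WDE uses more than $m/2$ samples. Hence, in the distribution-free setting, a class with a WDE has finite VC dimension.
\end{proposition}

\section{Detailed Proofs of Section~\ref{sec:r1}}\label{sec:p1}

\subsection{From Learners to Samplers}

We use the ridge-regression bound for the Gram--Schmidt walk design, with its robustness parameter set to $1/(1+\eta)$.

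\begin{lemma}[\citealp{hssz}]\label{lem:gsw}
There is an algorithm that, given $\eta>0$ and vectors $b_1,\dots,b_s\in\R^L$ of norm at most $\xi$, outputs a random $\sigma\in\{\pm1\}^s$ with $\E\sigma=0$ such that for all $y\in\R^s$ and $\beta\in\R^L$,
\[
\E\langle\sigma,y\rangle^2\le(1+\eta)\sum_{p=1}^s\big(y_p-\langle b_p,\beta\rangle\big)^2+(1+1/\eta)\,\xi^2\|\beta\|_2^2.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Put $\eta=\sqrt{L/k}\le1$ and choose $J$ with $k\le2^J<2k$. Use $n$ points to compute $f_1,\dots,f_L$, and draw a pool $U_J$ of $2^Jk$ fresh points. Repeated points are treated as distinct members of the pool.

For $j=J-1,\dots,0$, form $U_j$ from $U_{j+1}$ as follows. Let $s=2^jk$, and match $U_{j+1}$ uniformly at random into $s$ pairs $(x_p,x_p')$. Apply Lemma~\ref{lem:gsw} to the vectors $b_p=(f_\ell(x_p)-f_\ell(x'_p))_{\ell\le L}$, whose norms are at most $\sqrt L$. Keep $x_p$ if $\sigma_p=1$, and keep $x'_p$ otherwise. The output is the uniform distribution on the $k$ members of $U_0$.

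Given the past, each point survives each round with probability $1/2$. So, even conditionally on $f_1,\dots,f_L$, the empirical distribution of every $U_j$ has expectation $D$. In particular, the sampler is unbiased.

Condition on $f_1,\dots,f_L$. Choose $\ell$ minimizing $\|h-f_\ell\|_D$, and set $r=h-f_\ell$. Let $\mu_j$ be the mean of $h$ on $U_j$. Then
\[
\mu_j-\mu_{j+1}=\frac1{2s}\sum_p\sigma_p\big(h(x_p)-h(x_p')\big).
\]
Any two members of $U_{j+1}$ are matched with probability $1/(2s-1)$. The sum of $(r(x)-r(x'))^2$ over all unordered pairs is at most $2s\sum_{x\in U_{j+1}}r(x)^2$. Therefore
\[
\E\sum_p\big(r(x_p)-r(x_p')\big)^2\le\frac{2s}{2s-1}\,\E\sum_{x\in U_{j+1}}r(x)^2=\frac{4s^2}{2s-1}\|r\|_D^2.
\]
Lemma~\ref{lem:gsw}, with $y_p=h(x_p)-h(x'_p)$ and $\beta$ the $\ell$th unit vector, now gives
\[
\E(\mu_j-\mu_{j+1})^2\le\frac{(1+\eta)\|r\|_D^2}{2s-1}+\frac{(1+1/\eta)L}{4s^2}.
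\]
Each increment has mean zero given the past. The increments are thus orthogonal to each other and to $\mu_J-Dh$, whose variance is at most $1/(4k^2)$. Summing over $j$ and using $2s-1\ge2^j(2k-1)$, we get
\[
k\,\E(\mu_0-Dh)^2\le\frac1{4k}+(1+\eta)\frac{2k}{2k-1}\|r\|_D^2+(1+1/\eta)\frac{L}{3k}.
\]
Since $\|r\|_D\le1$ and $1/k\le\eta\le1$, the three terms are at most $\eta/4$, $\|r\|_D^2+3\eta$, and $2\eta/3$. Averaging over $f_1,\dots,f_L$ finishes the proof.
\end{proof}

\subsection{From Samplers to Learners}

Write $[f]$ for $f$ clipped to $[0,1]$. If $V$ is a $d$-dimensional space of functions, then $\{[f]:f\in V\}$ has pseudo-dimension at most $d$. This gives the following standard guarantee for approximate empirical risk minimization.

\begin{lemma}[\citealp{haussler,ab}]\label{lem:erm}
Given $d$ bounded measurable functions with span $V$, and $\mathrm{poly}(d,1/\eta)$ samples from any $D$ labeled by any measurable binary $h$, one can output $f:X\to[0,1]$ with
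\[
\E\|f-h\|_D^2\le\inf_{f'\in V}\|[f']-h\|_D^2+\eta.
\]
\end{lemma}

It suffices to search over rational coefficients, so the procedure is measurable.

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
We first symmetrize. Permute the input uniformly at random, run the sampler, and return each weight to the point that received it. This preserves the law of $\wD$ and makes the sequence $(x_i,w_i)_{i\le N}$ exchangeable.

Let $z$ consist of $x_2,\dots,x_N$ and all coins, so that the weights are functions of $(x_1,z)$. Define
\[
\psi_z(x)=kN\,w_1(x,z)^2\in[0,N^2],\qquad
\phi_z(x)=kN(N-1)\,w_1(x,z)\,w_2(x,z)\in[0,N^3].
\]

\medskip\noindent\emph{The learner.} Let $R=\lceil64N^{16}/\eta^2\rceil$. Use unlabeled data to draw independent copies $z_1,\dots,z_R$ of $z$, and set
\[
\hat a=\max\Big\{\frac1N,\ \frac1R\sum_{t=1}^R\psi_{z_t}\Big\},\qquad
V=\mathrm{span}\{1,\ \phi_{z_1}/\hat a,\dots,\phi_{z_R}/\hat a\}.
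\]
Run Lemma~\ref{lem:erm} on $V$, with accuracy $\eta/2$ and fresh labeled data. This takes $\mathrm{poly}(N,1/\eta)$ samples and no knowledge of $D$ or $h$.

For the analysis, fix $D$ and $h$, and write $s=k\cdot\MSE(D,h)$. Norms and inner products are those of $L^2(D)$, and pointwise statements hold $D$-almost everywhere.

\medskip\noindent\emph{Step 1: the quadratic form of the sampler.} Define
\[
a(x)=\E_z\psi_z(x),\qquad (Qf)(x)=\E_z[\phi_z(x)f(x_2)].
\]
The operator $Q$ is bounded, since $|Qf(x)|\le N^3\|f\|$. It is self-adjoint, since
\[
\langle f',Qf\rangle=kN(N-1)\,\E[w_1w_2f'(x_1)f(x_2)]
\]
is symmetric in $f$ and $f'$ by exchangeability. Expanding the square and using exchangeability again, every $f\in L^2(D)$ satisfies
\begin{equation}\label{eq:form}
k\,\E(\wD f)^2=\langle f,af\rangle+\langle f,Qf\rangle.
\end{equation}

Unbiasedness says that $N\,\E[w_1\mathbf 1_A(x_1)]=D(A)$ for all $A$, that is, $\E_zw_1(x,z)=1/N$. Let $p(x)=\Pr_z[w_1(x,z)\ne0]$. Cauchy--Schwarz gives $N^{-2}\le p(x)\,\E_zw_1(x,z)^2$, so $1/a\le Np/k$. At most $k$ weights are nonzero, so $N\cdot Dp\le k$. Finally, $w_1^2\le w_1$ gives $a\le k$. Altogether,
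\begin{equation}\label{eq:a}
1/N\le a\le N\qquad\text{and}\qquad D(1/a)\le1.
\end{equation}
For a flat sampler $w_1^2=w_1/k$, and hence $a=1$.

\medskip\noindent\emph{Step 2: an ideal predictor.} Let $B=I+a^{-1/2}Qa^{-1/2}$, where powers of $a$ act by multiplication. This operator is bounded and self-adjoint. By \eqref{eq:form} it is positive semidefinite, so it has a positive semidefinite square root, and $I+B^{1/2}$ has an inverse of norm at most $1$. Put
\[
u=a^{1/2}(h-Dh),\qquad g=a^{-1/2}(I+B^{1/2})^{-1}u,\qquad f^*=Dh-\frac{Qg}{a}.
\]
By \eqref{eq:a}, $\|g\|\le N$. Since $\wD$ has total mass $1$, applying \eqref{eq:form} to $h-Dh$ gives $\langle u,Bu\rangle=s$. Moreover,
\[
a^{1/2}(h-f^*)=u+a^{-1/2}Qg=u+(B-I)(I+B^{1/2})^{-1}u=B^{1/2}u.
\]
Thus $D\big(a(h-f^*)^2\big)=s$. For a flat sampler this gives $\|h-[f^*]\|^2\le s$. In general, Cauchy--Schwarz and \eqref{eq:a} give
\[
\|h-[f^*]\|^2\le D|h-f^*|\le\sqrt{D(1/a)\cdot s}\le\sqrt s.
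\]

\medskip\noindent\emph{Step 3: $V$ nearly contains $f^*$.} Let $x_{2,t}$ be the point $x_2$ of $z_t$, and define
\[
\hat q=\frac1R\sum_{t=1}^Rg(x_{2,t})\,\phi_{z_t},\qquad \hat f=Dh-\hat q/\hat a\in V.
\]
For fixed $x$, $\hat q(x)$ is an average of $R$ independent terms with mean $Qg(x)$ and second moment at most $N^6\|g\|^2\le N^8$. So $\E|\hat q(x)-Qg(x)|\le N^4/\sqrt R$. Likewise $\E|\hat a(x)-a(x)|\le N^2/\sqrt R$, because taking the maximum with $1/N$ cannot move an estimate away from $a(x)\ge1/N$. Using $|Qg|\le N^4$ and $a,\hat a\ge1/N$,
\[
|\hat f-f^*|\le\frac{|\hat q-Qg|}{\hat a}+\frac{|Qg|\,|\hat a-a|}{a\hat a}\le N|\hat q-Qg|+N^6|\hat a-a|.
\]
Hence $\E\,D|\hat f-f^*|\le2N^8/\sqrt R\le\eta/4$. Clipped squared loss is $2$-Lipschitz in the prediction, so
\[
\E\inf_{f\in V}\|h-[f]\|^2\le\|h-[f^*]\|^2+\eta/2.
\]
Lemma~\ref{lem:erm} adds at most $\eta/2$, and Step 2 gives both claimed bounds.
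\end{proof}

\subsection{Consequences}\label{sec:conseq}

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
Take a learner on $n$ samples with expected error at most $\eps/4$. Draw $T\sim D^n$, and run the learner on every labeling $y\in\{0,1\}^n$ with the same coins, obtaining classifiers $f_y$. For all $h,h'\in H$, the classifier $f_{h(T)}\oplus f_{h'(T)}$ has expected distance at most $\eps/2$ from $h\oplus h'$. Apply Proposition~\ref{prop:thin} to the $L=4^n$ functions $f_y\oplus f_{y'}$. Our choice of $k$ gives $4\sqrt{L/k}\le\eps/2$, so the result is an $\eps$-SDE.

Conversely, fix $h_0\in H$. Examples labeled by $h$ can be relabeled by $h\oplus h_0$, and an $\eps$-SDE has $k\cdot\MSE(D,h\oplus h_0)\le\eps$. Theorem~\ref{thm:reverse} with $\eta=\sqrt\eps$ learns $h\oplus h_0$ with risk at most $2\sqrt\eps$. Rounding the output and adding $h_0$ modulo $2$ gives expected error at most $8\sqrt\eps$.
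\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
The flat case of Theorem~\ref{thm:reverse}, with $\eta\to0$, gives $v\le\rho_k$. For the upper bound, take any learner on $n$ samples and apply Proposition~\ref{prop:thin} to its $2^n$ outputs on all labelings of one sample. The expected minimum there is at most the learner's risk. Taking the infimum over learners gives $\rho_k\le v_n+4\sqrt{2^n/k}$. The limit follows by letting $k\to\infty$ and then taking the infimum over $n$.
\end{proof}

To see that $k$ must sometimes be exponential, let $H$ be the parities on $\{0,1\}^d$ and let $D$ be uniform. This class is learnable from $O(d)$ samples at any fixed accuracy, and $H\Delta H=H$. If $\wD$ is supported on at most $k$ points, Parseval's identity gives
\[
\sum_{h\ne0}(\wD h-Dh)^2=\frac14\Big(2^d\sum_x\wD(\{x\})^2-1\Big)\ge\frac{2^d-k}{4k}.
\]
For $k\le2^{d-1}$, some parity therefore has $k\cdot\MSE(D,h)>1/8$. So every $(1/8)$-SDE has $k>2^{d-1}$.

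\section{Detailed Proofs of Section~\ref{sec:r2}}\label{sec:p2}

\subsection{Split Convergence}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
For the first inequality, let $n=n_{\mathrm{SC}}(\eps,\delta)$. The learner draws $2n-1$ labeled examples, a uniform $n$-subset $I\subset[2n]$, and a uniform position $t\notin I$. To classify $x$, it inserts $x$ at position $t$ to form $T\in X^{2n}$ and computes $G_T$. It takes the lexicographically first $g\in G_T$ that agrees with the labels on $I$, or the zero string if there is none, and predicts $g_t$.

When $x\sim D$, the sample $T$ has law $D^{2n}$ and is independent of $(I,t)$. Given $T$, $I$, and $G_T$, the string $g$ does not depend on $t$. So the expected error is $\E\,d_{T_2}(g,h)$, where $T_1$ is indexed by $I$. Except with probability $2\delta$, both guarantees of split convergence hold. In that case $d_{T_1}(g,h)=0$, and hence $d_{T_2}(g,h)\le\eps$.

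For the second inequality, let $n_0=n_{\mathrm{PAC}}(\eps/16,\delta/2)$ and $n=\lceil C(n_0+\log(2/\delta))/\eps^2\rceil$ for a large constant $C$. Run the learner on all labelings of the first $n_0$ points of $T$. This gives a list $\Lambda$ of at most $2^{n_0}$ classifiers. Set
\[
G_T=\{g:\ d_T(g,c)\le\eps/8\text{ for some }c\in\Lambda\}.
\]

Fix $h\in H$. With probability at least $1-\delta/2$, the member $c$ trained on the true labels has $d_D(c,h)\le\eps/16$. In that case, by Hoeffding's inequality, its error rate on the other $2n-n_0$ points is at most $3\eps/32$ except with probability $\delta/2$. The first $n_0$ points add at most $n_0/(2n)\le\eps/32$ to $d_T(c,h)$. So $h(T)\in G_T$ with probability at least $1-\delta$.

Now fix $T$ and $\Lambda$. Hoeffding's inequality also holds for sampling without replacement \citep{hoeffding}. Except with probability $2\cdot4^{n_0}e^{-n\eps^2/8}\le\delta$ over the split, all $c,c'\in\Lambda$ therefore satisfy $|d_{T_1}(c,c')-d_{T_2}(c,c')|\le\eps/2$. For $g,g'\in G_T$ with nearest members $c,c'$, the triangle inequality then gives
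\[
|d_{T_1}(g,g')-d_{T_2}(g,g')|\le\eps/2+2d_T(g,c)+2d_T(g',c')\le\eps.\qedhere
\]
\end{proof}

\subsection{Coupled Metric Entropy}

A \emph{list rule} of length $L$ on $n$ points is a randomized map from $T\in X^n$ to a list $\Lambda$ of $L$ strings in $\{0,1\}^n$, with repetitions allowed. Its \emph{loss} at $(D,h)$ is $\E\,\dist(h(T),\Lambda)$, where $T\sim D^n$. Its \emph{error} is the supremum of this loss over $\PP\times H$.

\begin{lemma}\label{lem:lists}
\begin{enumerate}
\item[(a)] A learner on $n_0$ samples with expected error at most $\alpha$ gives, for every $n$, a list rule of length $2^{n_0}$ and error at most $\alpha$.
\item[(b)] A list rule on $n$ points with length $L$ and error at most $\alpha$ gives a learner on $n-1$ samples with expected error at most $2\alpha\ln2+(2\ln L)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $n\le n_0$, list all strings. Otherwise, extend each labeling of the first $n_0$ points by the predictions of the learner trained on it.

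(b) We use randomized weighted majority \citep{lw}. At position $t$, give each string in $\Lambda$ weight $2^{-e}$, where $e$ counts its mistakes on earlier positions. Predict with a string drawn in proportion to these weights. If $p_t$ is the probability of a mistake, the total weight shrinks by the factor $1-p_t/2$ at that step. Hence
\[
2^{-n\,\dist(h(T),\Lambda)}\le L\exp\Big(-\frac12\sum_tp_t\Big),
\]
and so $\frac1n\E\sum_tp_t\le2\alpha\ln2+(2\ln L)/n$. The learner chooses $t\in[n]$ uniformly, inserts the test point at position $t$ of its sample, and makes this prediction. Its expected error is $\frac1n\E\sum_tp_t$.
\end{proof}

\begin{lemma}\label{lem:count}
For any list $\Lambda$ of $L$ strings and any strings $y_1,\dots,y_M$,
\[
\sum_{j=2}^M\min_{i<j}\dist(y_i,y_j)\le L-1+2\sum_{j=1}^M\dist(y_j,\Lambda).
\]
\end{lemma}

\begin{proof}
Assign each $y_j$ to a nearest member of $\Lambda$. At most $L-1$ indices $j\ge2$ come first in their group, and each contributes at most $1$. Any other $j$ contributes at most $\dist(y_i,\Lambda)+\dist(y_j,\Lambda)$, where $i$ is its immediate predecessor in the group. Each index is such a predecessor at most once.
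\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}: lower bound]
Assume $n_0=n(\eps/4)$ is finite. Suppose that, for some $n$, $\eps$-packings of size $M$ exist modulo every finite partition of $X^n$. Fix $\tau>0$, and take the rule from Lemma~\ref{lem:lists}(a).

The law of its output is a measurable function of $T$ with values in a finite-dimensional simplex. So there is a finite measurable partition $\mathcal A$ on whose cells this law varies by at most $\tau$ in total variation. Replace the law on each cell by one of its values there. The new rule depends only on the cell of $T$ and has error at most $\eps/4+\tau$.

Take a packing of size $M$ modulo $\mathcal A$, and apply the new rule once to the common cell of the $T_j$, using independent coins. By item 1 of Definition~\ref{def:packing}, the resulting list has $\E\,\dist(h_j(T_j),\Lambda)\le\eps/4+\tau$ for every $j$. Item 2 and Lemma~\ref{lem:count} give
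\[
(M-1)\eps\le2^{n_0}-1+M(\eps/2+2\tau).
\]
Letting $\tau\to0$ and using $\eps\le1$, we get $M\eps/2\le2^{n_0}$. This proves the bound for $\oM(\eps)$, and hence for $M(\eps)\le\oM(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}: upper bound]
First let $\PP$ be dominated by $\lambda$, and assume $L=M(\eps)$ is finite. Put $n=\lceil4\ln L/\eps\rceil+1$. By Lemma~\ref{lem:lists}(b), it suffices to find a list rule on $n$ points with length $L$ and error at most $\eps$.

\medskip\noindent\emph{Step 1: a rule for each prior.} Let $\pi$ be a finitely supported distribution on $\PP\times H$. Draw $(D,h)\sim\pi$ and $T\sim D^n$. Then draw $L+1$ pairs $(D_j,h_j)$ independently from the conditional law of $(D,h)$ given $T$.

Each triple $(D_j,h_j,T)$ has the law of $(D,h,T)$, so items 1 and 3 of Definition~\ref{def:packing} hold. Item 2 must therefore fail for some $j\le L+1$. The triples are exchangeable, and a minimum over more indices can only be smaller, so
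\[
\E\min_{i\le L}\dist(h_i(T),h_{L+1}(T))\le\eps.
\]
Thus the rule that lists the labelings of $L$ posterior draws has $\pi$-average loss at most $\eps$.

\medskip\noindent\emph{Step 2: one rule for all targets.} Represent a rule by the finitely many functions $r_\Lambda(T)$ giving the probability of each list $\Lambda$. These are nonnegative elements of $L^\infty(\lambda^n)$ with sum $1$. The set of rules is convex, and it is weak-$*$ compact by the Banach--Alaoglu theorem. The loss at $(D,h)$ is
\[
\sum_\Lambda\int r_\Lambda(T)\,\dist(h(T),\Lambda)\,\frac{dD^n}{d\lambda^n}(T)\,d\lambda^n(T),
\]
which is affine and weak-$*$ continuous in the rule.

For a finite $\Theta\subseteq\PP\times H$, the attainable loss vectors therefore form a compact convex subset of $\R^\Theta$. Suppose this set missed $(-\infty,\eps]^\Theta$. A strictly separating functional would have nonnegative coefficients. Normalizing it would give a prior under which every rule has average loss above $\eps$, contrary to Step 1. So the closed sets $\{\text{rules with loss at most }\eps\text{ at }(D,h)\}$ have the finite intersection property. By compactness, some rule belongs to all of them.

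\medskip\noindent\emph{Step 3: arbitrary families.} Now drop domination, assume $L=\oM(\eps)$ is finite, and define $n$ as before. There is a finite partition $\mathcal A$ of $X^n$ modulo which no $\eps$-packing of size $L+1$ exists. In Step 1, draw instead $L+1$ independent triples $(D_j,h_j,T_j)$ from the conditional law of $(D,h,T)$ given the cell of $T$. The same argument shows that the rule listing $h_1(T_1),\dots,h_L(T_L)$ has $\pi$-average loss at most $\eps$.

This rule depends only on the cell of its input. Such rules form a compact convex set of finite dimension, on which every loss is affine and continuous. The separation and compactness argument of Step 2 applies to this set and gives the required rule.
\end{proof}

\section{Detailed Proofs of Section~\ref{sec:r3}}\label{sec:p3}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
For each $m\ge2$, let $K_m$ be a large integer, to be chosen below. Let $X$ be the disjoint union of the sets
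\[
X_m=\{(u,u',b):\ u,u'\in\{0,1\}^{K_m},\ b\in\{0,1\}\}.
\]
For $i\in[K_m]$, define $D_{m,i}$ on $X_m$ as follows. All bits of $u$ and $u'$ are independent. The bits $u_i$ and $u'_i$ are uniform, and every other bit is $1$ with probability $1/m$. The hint is $b=u_i$. Let $\PP$ consist of all the $D_{m,i}$.

On $X_m$, put $h_{m,j}=u_j$ and $h'_{m,j}=u'_j$, and let both functions vanish elsewhere. Let $H=\{h_{m,j}\}$ and $H'=\{h'_{m,j}\}$. Under every member of $\PP$, the vectors $u$ and $u'$ have the same law. So $h_{m,j}\mapsto h'_{m,j}$ is an isometry over $\PP$.

\medskip\noindent\emph{$H$ is learnable.} Given $\eps$, let $C$ be the finite class consisting of the zero function, the hint $b$, and all $h_{m,j}$ with $m\le2/\eps$. Consider a target $h_{m,j}$ with $m>2/\eps$. Under $D_{m,j}$ it equals $b$ almost surely. Under every other member of $\PP$ it is within $1/m<\eps/2$ of zero. So $C$ always contains a classifier of error at most $\eps/2$, and empirical risk minimization over $C$ is an $(\eps,\delta)$-learner on a bounded number of samples.

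\medskip\noindent\emph{$H'$ is not learnable.} Fix $m$ and write $K=K_m$. Choose $i\in[K]$ uniformly, and use the marginal $D_{m,i}$ and the target $h'_{m,i}$. Consider $m$ training points and one test point. Their vectors $u$ and $u'$ form the rows of a matrix with columns $c_1,\dots,c_K\in\{0,1\}^{2m+2}$. Put the test point's $u'$ last.

The learner sees the matrix. From the hints and labels it also sees the string $s$ formed by the first $2m+1$ entries of $c_i$, and it sees nothing else. It must predict the last entry of $c_i$.

Let $\nu$ be the law of $2m+2$ independent bits of mean $1/m$. The joint probability of $i$ and the matrix is
\[
\frac1K\cdot2^{-(2m+2)}\cdot\frac{\prod_j\nu(c_j)}{\nu(c_i)}.
\]
Given the learner's view, the probability that the correct label is $e\in\{0,1\}$ is therefore proportional to
\[
\frac{\#\{j:\ c_j=(s,e)\}}{\nu(s,e)}.
\]
All columns but one are independent draws from $\nu$, which has full support. By the law of large numbers, we can choose $K_m$ so that, with probability at least $3/4$, every pattern $c$ occurs between $\frac23K\nu(c)$ and $\frac43K\nu(c)$ times. This event is determined by the matrix, and on it both labels have conditional probability at least $1/3$. Every learner on at most $m$ samples thus has expected error at least $1/4$ for some $i$. Since $m$ was arbitrary, $H'$ is not learnable.
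\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wde}]
Identify the shattered set with $[m]\times\{0,1\}$, and identify each of its labelings with one hypothesis that realizes it. For $a\in\{0,1\}^m$, let $D_a$ be uniform on $S_a=\{(i,a_i):i\in[m]\}$. Suppose there is a $(1/10,1/20)$-WDE on $n\le m/2$ samples. We regard any coins as part of $T$.

Draw $a$ uniformly and $T\sim D_a^n$. Form $a'$ from $a$ by resampling every coordinate that does not appear in $T$. Then $(T,a')$ has the same law as $(T,a)$. Let $h$ be an independent uniform labeling, and let $h'=h\oplus\mathbf 1_{S_a}$. Each of $h$ and $h'$, taken alone, is uniform and independent of $(T,a,a')$.

By a union bound over six events, with probability at least $7/10$ both $h$ and $h'$ lie in $G_{T,D_a}\cap G_{T,D_{a'}}$ and the estimator is accurate on both sets. In that case the single number $\tilde d_T(h,h')$ is within $1/10$ of both $d_{D_a}(h,h')=1$ and $d_{D_{a'}}(h,h')$, so $d_{D_{a'}}(h,h')\ge4/5$.

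On the other hand, $d_{D_{a'}}(h,h')$ is the fraction of coordinates on which $a$ and $a'$ agree. At least $m/2$ coordinates were resampled, so this fraction is at most $3/4$ with probability at least $1/2$. Since $7/10+1/2>1$, this is a contradiction.
\end{proof}

\end{document}
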